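# Accumulation points of the proximal safeguarded augmented Lagrangian method for nonsmooth DC problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal safeguarded augmented Lagrangian method of Kanzow and Neder is analyzed without any change to the algorithm. For bounded iterates and unbounded penalty parameters, it was known to have one feasible accumulation point, which is a generalized KKT point under a modified Slater condition. It is shown here that every accumulation point is feasible, and that every accumulation point is a generalized KKT point under an error bound weaker than that Slater condition. Without a constraint qualification, all accumulation points are critical if the constraints satisfy a Kurdyka–Łojasiewicz type condition or if the critical values contain no interval. For arbitrary convex data and almost every linear perturbation of the objective, each bounded sequence of iterates converges to a critical point. An example shows that noncritical accumulation points can occur when all of these assumptions are dropped.

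## 1 Introduction

The subject of this paper is the optimization problem

$$\min_{x\in\mathbb R^n} f(x):=g(x)-h(x)\quad\text{s.t.}\quad Ax=b,\ c(x)\le 0,\ x\in C. \tag{P}$$

Here $g,h,c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth, $A\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$, and $C$ is closed and convex. Inequalities, maxima and minima of vectors are taken componentwise.

Kanzow and Neder [15] proposed a method for (P), called psALMDC, which solves one strongly convex subproblem per iteration. Their main theorem assumes that (P) is feasible and that the iterates are bounded, and it distinguishes two cases. If the penalty parameters stay bounded, every accumulation point is a generalized KKT point. If they tend to infinity, *some* accumulation point is feasible, and this point is a generalized KKT point under a modified Slater constraint qualification (mSCQ). The other accumulation points are not even known to be feasible.

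The second case is not exceptional. The safeguarded multipliers of the method never grow in norm, so the first case requires a KKT multiplier that is no larger than the initial guess.

Results on all accumulation points are available for safeguarded augmented Lagrangian methods that solve each nonconvex subproblem to approximate stationarity [9]. In this setting, Kanzow and Krüger [14], extending work of Andreani et al., obtain bounded multipliers for smooth constraints under a condition of error bound type. Lu, Sun and Zhou [17] treat DC problems whose subtracted components are finite maxima of smooth functions. In such methods an inner loop drives the stationarity residual to zero along the whole sequence. psALMDC has no such loop.

Among methods that linearize $h$ once per iteration, Sun and Sun [21] cover linear equality constraints. Xu, Pong and Zhang [23] use a constraint qualification under which their penalty parameter becomes constant, and they prove convergence of the whole sequence for convex problems. For nonconvex DC problems, convergence of the whole sequence is usually derived from a Kurdyka–Łojasiewicz (KL) property that involves the objective, see e.g. [3].

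Our aim is to describe all accumulation points of psALMDC for an arbitrary DC objective. Under the two standing assumptions of [15], we prove the following (Theorem 3.9).

- All accumulation points are feasible, and at least one is critical. No constraint qualification is needed.
- All accumulation points are critical if the constraints alone satisfy a KL type condition, or if the set of critical values has empty interior. The first condition holds for all semialgebraic constraints, however degenerate.
- Under a linear error bound, and hence under mSCQ, the conclusion known for bounded penalty parameters also holds for unbounded ones.
- For arbitrary data and almost every linear perturbation of $f$, the whole sequence converges to a critical point.

Theorem 4.1 shows that the second and fourth statements fail if their hypotheses are omitted.

The difficulty is that each increase of the penalty parameter raises the usual merit function, and the algorithm places no bound on these increases. We estimate their net effect by distances to the sublevel sets of the constraint violation. These distances are then controlled by an inequality from convex geometry.

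Section 2 collects background material. Section 3 contains the algorithm and the convergence analysis, and Section 4 the counterexample. Section 5 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

We first list the tools that are used later and then discuss the relevant optimality conditions.

### 2.1 Basics from convex analysis and geometry

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2:=x^TQx$, $\partial$ for the convex subdifferential, and $N_C$, $\delta_C$ for the normal cone and the indicator function of $C$. We freely use the calculus rules for sums, monotone compositions and maxima over compact families. We also use that subdifferentials of finite convex functions are locally bounded, and that subdifferentials and normal cones have closed graphs [12].

The following result sharpens a theorem of Ewald, Larman and Rogers.

**Theorem 2.1** (Fu, Pokorný and Rataj [11, Theorem A]). *Let $Z\subseteq\mathbb R^d$ be closed and convex. Let $T_Z$ be the set of pairs $(v,w)$ of unit vectors such that $Z$ contains a nondegenerate segment with direction $v$ lying in a supporting hyperplane with outer normal $w$. Then $T_Z$ has $\sigma$-finite $(d-2)$-dimensional Minkowski content, and hence $\sigma$-finite Hausdorff measure $\mathcal H^{d-2}$.*

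We need two further facts.

- If $\mathcal H^n(E)<\infty$ and $F:E\to\mathbb R^n$ is Lipschitz, then $F^{-1}(a)$ is finite for almost every $a\in\mathbb R^n$. This follows from Eilenberg's inequality [10, 2.10.25].
- By Assouad's embedding theorem [1], there are $n_0\in\mathbb N$, $K_0>0$ and a continuous map $G:[-2,2]\to\mathbb R^{n_0}$ with
$$\|G(t)\|\le\tfrac12,\qquad |t-t'|\le K_0\|G(t)-G(t')\|^2\qquad\forall t,t'\in[-2,2]. \tag{2.1}$$

### 2.2 Optimality conditions

The constraint violation and its sublevel sets are

$$\nu(x):=\big\|\big(\max\{0,c(x)\},\,Ax-b\big)\big\|,\qquad X_t:=\{x\in C\mid \nu(x)\le t\}.$$

The function $\nu$ is convex, and $X:=X_0$ is the feasible set. As in [15], a point $x^*\in X$ is *critical* if

$$\partial h(x^*)\cap\big(\partial g(x^*)+N_X(x^*)\big)\neq\emptyset .$$

We then call $f(x^*)$ a *critical value*. A triple $(x^*,\lambda^*,\mu^*)$ is a *generalized KKT point* if $x^*\in X$, $\lambda^*\ge0$, $(\lambda^*)^Tc(x^*)=0$ and

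$$\partial h(x^*)\cap\Big(\partial g(x^*)+A^T\mu^*+\sum_{i=1}^m\lambda_i^*\partial c_i(x^*)+N_C(x^*)\Big)\ne\emptyset .$$

In that case $x^*$ is critical. The converse fails, for instance when minimizing $x$ subject to $x^2\le0$. Criticality is therefore the appropriate notion in the absence of a constraint qualification.

For $a\in\mathbb R^n$, let $(\mathrm P_a)$ denote problem (P) with $g(x)$ replaced by $g(x)-a^Tx$. The next statement is a consequence of Theorem 2.1. The passage from DC functions to common supporting hyperplanes is due to Pavlica and Zajíček, see [11].

**Proposition 2.2.** *For almost every $a\in\mathbb R^n$, problem $(\mathrm P_a)$ has at most countably many critical points.*

*Proof.* We may assume $X\ne\emptyset$. Put $\tilde g:=g+\delta_X$, let a star denote the convex conjugate, and let $Z\subseteq\mathbb R^{n+2}$ be the closed convex hull of

$$(\operatorname{epi}\tilde g^*\times\{1\})\cup(\operatorname{epi}h^*\times\{0\}).$$

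Let $x$ be critical for $(\mathrm P_a)$, so that $s+a\in\partial\tilde g(x)$ for some $s\in\partial h(x)$. By the Fenchel–Young inequality, the linear function $(\xi,r,t)\mapsto x^T\xi-r-tf(x)$ is at most $h(x)$ on $Z$. Equality holds at $(s,h^*(s),0)$ and at $(s+a,\tilde g^*(s+a),1)$.

Hence $T_Z$ contains a pair $(v,w)$ with $v$ parallel to a vector $(a,\,\cdot\,,1)$ and $w$ parallel to $(x,-1,-f(x))$. Thus

$$(a,x)=\big((v_1,\dots,v_n)/v_{n+2},\ -(w_1,\dots,w_n)/w_{n+1}\big).$$

The right-hand side is locally Lipschitz where it is defined. So the set of all such pairs $(a,x)$ has $\sigma$-finite $\mathcal H^n$-measure. Eilenberg's inequality, applied to $(a,x)\mapsto a$, gives the claim. ∎

## 3 The algorithm and its convergence properties

We recall Algorithm 3.1 of [15]. Given $x^k$, $s^k\in\partial h(x^k)$, auxiliary multipliers $u^k,v^k$ and a penalty parameter $\rho_k$, put

$$f_k(x):=g(x)-h(x^k)-(s^k)^T(x-x^k),$$

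$$\nu_k(x):=\big\|\big(\max\{0,c(x)+u^k/\rho_k\},\ Ax-b+v^k/\rho_k\big)\big\| .$$

Both functions are convex, $f_k\ge f$, and $f_k(x^k)=f(x^k)$. Up to an additive constant, $f_k+\frac{\rho_k}{2}\nu_k^2$ is the augmented Lagrangian used in [15].

**Algorithm 3.1** (psALMDC).

**(S.0)** Fix symmetric matrices $Q_k$ with eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Fix $x^0\in\mathbb R^n$, $u^0\in\mathbb R^m_+$, $v^0\in\mathbb R^p$, numbers $\sigma_0,\epsilon_0>0$, $\alpha,\beta,\gamma,\theta\in(0,1)$, $\overline\eta>1$, and integers $1\le N<M$. Start with $k=0$ and counters $K=I_1=0$. Throughout, $\rho_k:=\sigma_k^\gamma$.

**(S.1)** Take $s^k\in\partial h(x^k)$. Let $x^{k+1}$ minimize $f_k+\frac{\rho_k}2\nu_k^2+\frac{\sigma_k}2\|\cdot-x^k\|_{Q_k}^2$ over $C$, and put $d^k:=x^{k+1}-x^k$.

**(S.2)** Put $\lambda^{k+1}:=\max\{0,u^k+\rho_kc(x^{k+1})\}$, $\ \mu^{k+1}:=v^k+\rho_k(Ax^{k+1}-b)$ and $V^{k+1}:=\min\{-c(x^{k+1}),u^k/\rho_k\}$.

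**(S.3)** Stop if $d^k=0$, $Ax^{k+1}=b$ and $\min\{-c(x^{k+1}),\lambda^{k+1}\}=0$.

**(S.4a)** If $\|Ax^{k+1}-b\|\le\theta\|Ax^k-b\|$ and $\|V^{k+1}\|\le\theta\|V^k\|$, keep $\sigma_{k+1}:=\sigma_k$ and $\epsilon_{k+1}:=\epsilon_k$.

**(S.4b)** Otherwise proceed as follows.

- Let $\eta:=\overline\eta$ if $\|d^k\|^\alpha\ge\epsilon_k$, and $\eta:=1$ if not.
- Put $\sigma_{k+1}:=\overline\eta\sigma_k$ if $d^k=0$, and $\sigma_{k+1}:=\max\{\|d^k\|^{-\alpha},\eta\sigma_k\}$ if not.
- Add one to $K$ if $\|d^k\|^\alpha<\epsilon_k$. Add one to $I_1$ if $\sigma_{k+1}=\|d^k\|^{-\alpha}$.
- If now $K\ge M$ and $I_1\ge N$, put $\epsilon_{k+1}:=\beta\epsilon_k$ and reset both counters to zero. If not, put $\epsilon_{k+1}:=\epsilon_k$.

**(S.5)** If $Ax^{k+1}\ne b$, let $v^{k+1}$ be the orthogonal projection of $v^k$ onto the line spanned by $Ax^{k+1}-b$. Otherwise let $v^{k+1}:=v^k$. With $I:=\{i\mid c_i(x^{k+1})>0\}$, let $u_I^{k+1}$ be the projection of $u_I^k$ onto the line spanned by $c_I(x^{k+1})$, and let $u_i^{k+1}:=u_i^k$ for $i\notin I$.

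**(S.6)** Increase $k$ by one and return to (S.1).

For the first test we use $V^0:=\min\{-c(x^0),u^0/\rho_0\}$; this convention plays no role. The sequences $\{\sigma_k\}$ and $\{\rho_k\}$ are nondecreasing. Finite termination yields a generalized KKT point [15, Lemma 3.2]. For the rest of this section we therefore make the assumptions of the main theorem of [15].

**Standing assumption.** *The set $X$ is nonempty, and the sequence $\{x^k\}$ is infinite and bounded.*

Fix a closed ball $D$ that is centered at a feasible point and contains all iterates. Let $L$ be the sum of bounds for the subgradients of $g$ and of $h$ on $D$. Then $f$ and all $f_k$ are $L$-Lipschitz on $D$. We write

$$r_k:=\sigma_k\|d^k\|,\qquad W_k:=\|(u^k,v^k)\|,\qquad W:=W_0,\qquad Y_k:=\|(\lambda^{k+1},\mu^{k+1})\|=\rho_k\nu_k(x^{k+1}).$$

To absorb the multiplier shifts in $\nu_k$, we introduce

$$\pi_k:=\nu_k+\frac W{\rho_k},\qquad q_k(t):=\max\{0,\rho_kt-W\},\qquad a_k:=\pi_k(x^k),\qquad a_k^+:=\pi_k(x^{k+1}).$$

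Then $0\le q_k\le q_{k+1}$ on $[0,\infty)$ and $\frac{\rho_k}2\nu_k(x)^2=\int_0^{\pi_k(x)}q_k$. All integrals below are oriented.

Step (S.1) has three consequences. First, comparing $x^{k+1}$ with any $z\in C$ gives

$$f(x^{k+1})+\frac{\sigma_k}2\|d^k\|_{Q_k}^2\le f_k(z)+\int_{a_k^+}^{\pi_k(z)}q_k+\frac{\sigma_k}2\|z-x^k\|_{Q_k}^2 . \tag{3.1}$$

Second, the optimality condition of the subproblem reads

$$s^k-\sigma_kQ_kd^k\in\partial g(x^{k+1})+A^T\mu^{k+1}+\sum_{i=1}^m\lambda_i^{k+1}\partial c_i(x^{k+1})+N_C(x^{k+1}). \tag{3.2}$$

Third, there is $\xi^k\in\partial g(x^{k+1})$ such that $s^k-\xi^k-\sigma_kQ_kd^k$ is a subgradient of $\frac{\rho_k}2\nu_k^2+\delta_C$ at $x^{k+1}$. Since $\nu_k\le W_k/\rho_k$ on $X$, this yields

$$(\xi^k-s^k+\sigma_kQ_kd^k)^T(z-x^{k+1})\ge\frac{Y_k^2-W_k^2}{2\rho_k}\qquad\forall z\in X. \tag{3.3}$$

The first lemma records what we need from (S.5). Its first two claims are also shown in [15].

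**Lemma 3.2.** *For all $k$ we have $u^k\ge0$, $W_{k+1}\le W_k$, and*

$$\nu\le\pi_k\le\nu+2W/\rho_k,\qquad a_{k+1}\le a_k^+ .$$

*Proof.* The projections in (S.5) preserve $u^k\ge0$ and do not increase norms. Hence $|\nu_k-\nu|\le W_k/\rho_k\le W/\rho_k$, which gives the bounds on $\pi_k$.

The vector $Ax^{k+1}-b+v^{k+1}/\rho_k$ either equals $Ax^{k+1}-b+v^k/\rho_k$ or is an orthogonal projection of it. In the same way, $c_I(x^{k+1})+u_I^{k+1}/\rho_k$ is a projection of the positive vector $c_I(x^{k+1})+u^k_I/\rho_k$. So updating the multipliers does not increase $\nu_k(x^{k+1})$. Replacing $\rho_k$ by $\rho_{k+1}$ afterwards adds at most $W/\rho_k-W/\rho_{k+1}$. This proves $a_{k+1}\le a_k^+$. ∎

Next we show that the whole sequence is asymptotically feasible. The other assertions of the lemma are essentially contained in [15]. We include their short proofs.

**Lemma 3.3.** *We have $d^k\to0$, $\liminf_k r_k=0$, $\nu(x^k)\to0$ and $V^k\to0$. If $\{\sigma_k\}$ is bounded, then also $r_k\to0$, $(\lambda^{k+1},\mu^{k+1})-(u^k,v^k)\to0$, and $\{f(x^k)\}$ converges.*

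*Proof.* Put $\Phi_k:=f(x^k)+\int_0^{a_k}q_k$ and $\Phi_k^+:=f(x^{k+1})+\int_0^{a_k^+}q_k$. For $k\ge1$, inequality (3.1) with $z=x^k$ and Lemma 3.2 give

$$\Phi_k^++\frac{\sigma_k}2\|d^k\|_{Q_k}^2\le\Phi_k,\qquad\Phi_{k+1}\le\Phi_k^++\frac{\rho_{k+1}-\rho_k}2(a_k^+)^2 . \tag{3.4}$$

The sequences $\{a_k\}$ and $\{a_k^+\}$ are bounded.

A. *Let $\{\sigma_k\}$ be bounded.* The last term in (3.4) is then summable. So $\Phi_k$ and $\Phi_k^+$ have a common finite limit, and $d^k\to0$, $r_k\to0$.

Each execution of (S.4b) gives $\sigma_{k+1}=\overline\eta\sigma_k$ or $\sigma_{k+1}\ge\|d^k\|^{-\alpha}$. Hence there are only finitely many of them, and (S.4a) yields $Ax^k-b\to0$ and $V^k\to0$. In particular $\nu(x^k)\to0$. The claim on the multipliers follows from (S.2) and the identity $\lambda^{k+1}=u^k-\rho_kV^{k+1}$. Thus $Y_k$ converges to $\lim W_k$, and $f(x^{k+1})=\Phi_k^+-Y_k^2/(2\rho_k)$ converges.

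B. *Let $\sigma_k\to\infty$.* By (3.4), $\sigma_k\|d^k\|^2=O(1+\sigma_k^\gamma)$. Hence $d^k\to0$.

Suppose that $r_k\ge\delta>0$ for all large $k$. Then eventually $d^k\ne0$ and $\|d^k\|^{-\alpha}\le(\sigma_k/\delta)^\alpha<\sigma_k$. From then on $I_1$ is never increased, so $\epsilon_k$ is reduced at most once more. Since $d^k\to0$, we eventually have $\eta=1$ in (S.4b), and hence $\sigma_{k+1}=\sigma_k$ for all large $k$. This contradiction proves $\liminf r_k=0$.

Now let $\Psi_k:=(\Phi_k-\min_Df)/\rho_k\ge0$. We have $q_{k+1}/\rho_{k+1}\le q_k/\rho_k+W/\rho_k-W/\rho_{k+1}$. Together with $a_{k+1}\le a_k^+$ and $\Phi_k^+\le\Phi_k$, this gives

$$\Psi_{k+1}\le\Psi_k+a_k^+\big(W/\rho_k-W/\rho_{k+1}\big).$$

So $\{\Psi_k\}$ converges. Since $\Psi_k-\frac12\nu(x^k)^2\to0$, the sequence $\{\nu(x^k)\}$ converges as well. Along a subsequence with $r_k\to0$, inequality (3.3) for a fixed $z\in X$ shows that $\rho_k\nu_k(x^{k+1})^2=Y_k^2/\rho_k$ is bounded. The limit of $\nu(x^k)$ is therefore zero. Finally, $\|V^{k+1}\|\le\nu(x^{k+1})+W/\rho_k\to0$. ∎

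We call an accumulation point $x^*$ *certified* if $x^k\to x^*$ and $r_k\to0$ along a common subsequence. By Lemma 3.3 and a diagonal argument, the certified points form a nonempty compact subset of $X$.

We say that the *error bound* holds at $x^*\in X$ if there is $\kappa>0$ with

$$\operatorname{dist}(x,X)\le\kappa\,\nu(x)\quad\text{for all }x\in C\text{ near }x^*. \tag{EB}$$

For smooth constraints, such bounds are known to control the multipliers of safeguarded augmented Lagrangian methods [14]. Inequality (3.3) gives the same effect here.

**Lemma 3.4.** *Every certified point $x^*$ is critical. If (EB) holds at $x^*$, then a subsequence of $\{(x^k,\lambda^k,\mu^k)\}$ converges to a generalized KKT point $(x^*,\lambda^*,\mu^*)$.*

*Proof.* Pass to a subsequence along which $x^k\to x^*$, $x^{k+1}\to x^*$, $r_k\to0$, $\xi^k\to\xi\in\partial g(x^*)$ and $s^k\to s\in\partial h(x^*)$. The right-hand side of (3.3) has a nonnegative lower limit, because either $\rho_k\to\infty$ or $Y_k-W_k\to0$. Thus $s-\xi\in N_X(x^*)$, and $x^*$ is critical.

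Assume (EB), and let $z$ in (3.3) be the projection of $x^{k+1}$ onto $X$. Since $\rho_k\nu(x^{k+1})\le Y_k+W$, we obtain

$$Y_k^2\le W^2+2\kappa(L+\overline\lambda r_k)(Y_k+W)$$

for large $k$ in the subsequence. So we may assume $(\lambda^{k+1},\mu^{k+1})\to(\lambda^*,\mu^*)$. If $c_i(x^*)<0$, then $V^{k+1}\to0$ forces $u_i^k/\rho_k\to0$ along the subsequence, and hence $\lambda_i^*=0$. Taking the limit in (3.2) completes the proof. ∎

It remains to decide when all accumulation points are certified. For this we need a descent estimate that is independent of the size of the penalty parameters.

For $1\le k_0<k_1$, let $S(k_0,k_1)$ be the supremum of the sums $\sum_{i=1}^J\operatorname{dist}(x^{l_i},X_{t_i})$ over all $J$, all indices $k_0\le l_1<\dots<l_J\le k_1$, and all levels with

$$\nu(x^{l_1})\ge t_1\ge\nu(x^{l_2})\ge t_2\ge\dots\ge\nu(x^{l_J})\ge t_J\ge0 . \tag{3.5}$$

The idea of the next lemma is as follows. If the violation falls below some level and later returns to it, the return is penalized at least as heavily as the decrease was rewarded. Only the last descent through each level can therefore raise $f$.

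**Lemma 3.5.** *Put $\hat r_k:=\min\{1,\underline\lambda r_k/4\}$, $\chi:=(2\overline\lambda/\underline\lambda)^{1/2}$ and $\Lambda:=(L+1)\chi$. For all $1\le k_0<k_1$,*

$$f(x^{k_1})-f(x^{k_0})+\sum_{k=k_0}^{k_1-1}\hat r_k\|d^k\|\le 3W\max_{k_0\le k\le k_1}a_k+48\Lambda\,S(k_0,k_1).$$

*Proof. Step 1: a one-step estimate.* Let $F_k:=f(x^{k+1})-f(x^k)+\hat r_k\|d^k\|$. For $z\in C\cap D$ and $t\ge\pi_k(z)$ we claim

$$F_k\le\max\Big\{0,\int_{a_k^+}^tq_k\Big\}+\Lambda\|z-x^k\|. \tag{3.6}$$

If $\|d^k\|\le\chi\|z-x^k\|$, this follows from $F_k\le(L+1)\|d^k\|$. Otherwise $\|z-x^k\|_{Q_k}^2\le\frac12\|d^k\|^2_{Q_k}$. Then (3.6) follows from (3.1), since $f_k(z)\le f(x^k)+L\|z-x^k\|$ and $\hat r_k\|d^k\|\le\frac{\sigma_k}4\|d^k\|_{Q_k}^2$.

*Step 2: a telescoping estimate.* Put $\bar a_k:=\max\{a_k,\dots,a_{k_1}\}$ and $E_k:=\int_{a_k}^{\bar a_k}q_k\ge0$. Then $E_{k_1}=0$. Since $a_{k+1}\le a_k^+$ and $q_{k+1}\ge q_k$,

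$$E_{k+1}\ge\max\Big\{0,\int_{a_k^+}^{\bar a_{k+1}}q_k\Big\}. \tag{3.7}$$

For $k_0\le k<k_1$ we prove

$$F_k\le E_{k+1}-E_k+3W(\bar a_k-\bar a_{k+1})+\Lambda\Delta_k \tag{3.8}$$

with numbers $\Delta_k\ge0$ defined below.

If $a_k\le\bar a_{k+1}$, then $\bar a_k=\bar a_{k+1}$. By (3.1) with $z=x^k$ and by (3.7),

$$F_k\le\int_{a_k^+}^{a_k}q_k=\int_{a_k^+}^{\bar a_{k+1}}q_k-E_k\le E_{k+1}-E_k .$$

So (3.8) holds with $\Delta_k:=0$.

Now let $a_k>\bar a_{k+1}$, so that $\bar a_k=a_k$ and $E_k=0$. Put

$$\tau_k:=\min\big\{a_k,\max\{\bar a_{k+1},4W/\rho_k\}\big\}\in[\bar a_{k+1},a_k].$$

On the possibly empty interval $(\bar a_{k+1},\tau_k)$ we have $q_k\le3W$. By (3.6) and (3.7), inequality (3.8) thus holds with $\Delta_k:=\|z-x^k\|$ for any $z\in C\cap D$ with $\pi_k(z)\le\tau_k$. If $\tau_k=a_k$, we take $z=x^k$.

Let $\mathcal B$ be the set of the remaining indices. For $k\in\mathcal B$ we have $4W/\rho_k\le\tau_k<a_k$. Let $\hat z$ be the projection of $x^k$ onto $X_{\tau_k/4}$. It lies in $D$, because $X_{\tau_k/4}$ contains the center of $D$. By Lemma 3.2, $\pi_k(\hat z)\le3\tau_k/4$. We take

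$$z:=x^k+\vartheta_k(\hat z-x^k),\qquad\vartheta_k:=\frac{a_k-\tau_k}{a_k-3\tau_k/4}\le\min\Big\{1,\frac{4(a_k-\tau_k)}{a_k}\Big\}.$$

Convexity of $\pi_k$ gives $\pi_k(z)\le\tau_k$, and $\Delta_k=\vartheta_k\operatorname{dist}(x^k,X_{\tau_k/4})$.

*Step 3: summation.* For $k<l$ in $\mathcal B$ we have $a_l\le\tau_k<a_k$, so the intervals $(\tau_k,a_k]$ are disjoint. Group the indices of $\mathcal B$ according to the integer $j$ with $4^{j-1}<a_k\le4^j$. Within one group, $\sum\vartheta_k\le16$.

From each nonempty group choose an index maximizing $\operatorname{dist}(x^k,X_{\tau_k/4})$, and list these indices as $l_1<l_2<\cdots$. Then

$$\nu(x^{l_i})\ge a_{l_i}-\frac{2W}{\rho_{l_i}}\ge\frac{\tau_{l_i}}4\ge\frac{a_{l_{i+1}}}4\ge a_{l_{i+3}}\ge\nu(x^{l_{i+3}}),$$

as far as the indices exist. Hence each residue class of $i$ modulo 3 satisfies (3.5) with the levels $\tau_{l_i}/4$. It follows that $\sum_k\Delta_k\le48\,S(k_0,k_1)$. Summing (3.8) proves the lemma. ∎

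We bound $S(k_0,k_1)$ in two ways. The first needs no assumption on the constraints. It rests on the following inequality, which is proved in Appendix A.

**Lemma 3.6.** *For every $\varepsilon>0$ there is a constant $\Gamma_\varepsilon$, depending only on $\varepsilon$ and $n$, with the following property. Let $z^1,\dots,z^J\in\mathbb R^n$, and let $\ell_1,\dots,\ell_J$ be affine functions with gradients of norm one. If $\ell_i(z^i)\ge0$ for all $i$ and $\ell_i(z^l)\le0$ for all $l>i$, then*

$$\sum_{i=1}^J\ell_i(z^i)\le\varepsilon\sum_{i=1}^{J-1}\|z^{i+1}-z^i\|+\Gamma_\varepsilon\max_{i,l}\ell_i(z^l).$$

To apply it, take indices and levels as in (3.5) and discard the terms with zero distance. Put $z^i:=x^{l_i}$, let $\hat z^i$ be its projection onto $X_{t_i}$, and define

$$\ell_i(z):=\frac{(z^i-\hat z^i)^T(z-\hat z^i)}{\|z^i-\hat z^i\|}.$$

Then $\ell_i(z^i)=\operatorname{dist}(z^i,X_{t_i})$. Moreover $\ell_i\le0$ on $X_{t_i}$, which contains $X$ and all later points $z^l$. In particular $\ell_i\le\operatorname{dist}(\cdot,X)$. We conclude that

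$$S(k_0,k_1)\le\varepsilon\sum_{k=k_0}^{k_1-1}\|d^k\|+\Gamma_\varepsilon\max_{k_0\le k\le k_1}\operatorname{dist}(x^k,X). \tag{3.9}$$

The second bound has no length term. It uses a sublevel set form of the KL property, in the spirit of [6], which is imposed on the constraints only.

**Definition 3.7.** The constraints satisfy the *KL condition* if for every bounded set $D'$ there are $t_0>0$ and a continuous nondecreasing function $\varphi:[0,t_0]\to\mathbb R$ with $\varphi(0)=0$ such that

$$\operatorname{dist}(x,X_t)\le\varphi(\nu(x))-\varphi(t)\qquad\text{whenever }x\in C\cap D'\text{ and }0\le t\le\nu(x)\le t_0 .$$

This condition does not imply that multipliers exist. For example, it holds for the constraint $x^2\le0$.

Both Slater conditions of [15] ask for a point $\tilde x\in X$ with $c(\tilde x)<0$. In addition, mSCQ requires $0\in\operatorname{int}(AC-b)$, whereas the Slater-type condition StCQ requires $\tilde x\in\operatorname{ri}C$. The next lemma, whose proof uses standard arguments, is also established in Appendix A.

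**Lemma 3.8.**

*(i) (EB) holds at every feasible point under mSCQ, under StCQ, and whenever $C$ is polyhedral and $c$ is affine.*

*(ii) The KL condition holds if, near each feasible point, $\operatorname{dist}(x,X)\le\kappa\,\nu(x)^q$ for $x\in C$ with some $\kappa>0$ and $q\in(0,1]$.*

*(iii) The KL condition holds if $C$ and $c$ are definable in a common o-minimal structure, in particular if they are semialgebraic.*

We can now state the main result.

**Theorem 3.9.** *Let the feasible set of (P) be nonempty, and let Algorithm 3.1 generate an infinite bounded sequence $\{x^k\}$. Whether or not the penalty parameters are bounded, the following statements hold.*

*(i) Every accumulation point of $\{x^k\}$ is feasible. Every accumulation value of $\{f(x^k)\}$ is attained at an accumulation point that is critical.*

*(ii) Suppose that the constraints satisfy the KL condition, or that the set of critical values of (P) has empty interior. Then $\{f(x^k)\}$ converges, and every accumulation point is certified and critical.*

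*(iii) Suppose that (EB) holds at every feasible point, which is the case under mSCQ. Then, for every accumulation point $x^*$, a subsequence of $\{(x^k,\lambda^k,\mu^k)\}$ converges to a generalized KKT point $(x^*,\lambda^*,\mu^*)$.*

*(iv) If (P) has at most countably many critical points, then the whole sequence $\{x^k\}$ converges to one of them. Consequently, for all $a$ outside a null set that depends only on $g$, $h$ and $X$, every infinite bounded sequence generated for $(\mathrm P_a)$ converges to a critical point of $(\mathrm P_a)$.*

*Proof.* Feasibility follows from Lemma 3.3. If $\{\sigma_k\}$ is bounded, then (i) and (ii) follow from Lemmas 3.3 and 3.4. In Steps 1–3 we therefore assume $\sigma_k\to\infty$.

Then $a_k\to0$ and $\operatorname{dist}(x^k,X)\to0$. Given $\varepsilon>0$, we combine Lemma 3.5 with (3.9), the latter for $\varepsilon/(48\Lambda)$. For all sufficiently large $k_0$ and all $k_1>k_0$, this gives

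$$f(x^{k_1})-f(x^{k_0})+\sum_{k=k_0}^{k_1-1}(\hat r_k-\varepsilon)\|d^k\|\le\varepsilon . \tag{3.10}$$

*Step 1: if $\{f(x^k)\}$ converges, then every accumulation point is certified.* Suppose that an accumulation point $x^*$ is not certified. Then there is $\delta\in(0,1)$ such that $\hat r_k\ge\delta$ for all large $k$ with $\|x^k-x^*\|\le2\delta$. Since $\liminf r_k=0$, infinitely many iterates lie outside this ball.

Take a large $k_0$ with $\|x^{k_0}-x^*\|\le\delta$, and let $k_1$ be the first later index with $\|x^{k_1}-x^*\|>2\delta$. The steps in between have total length at least $\delta$. With $\varepsilon=\delta^2/4$, inequality (3.10) gives $f(x^{k_1})-f(x^{k_0})\le-\delta^2/2$. As $k_0$ can be arbitrarily large, $\{f(x^k)\}$ does not converge.

*Step 2: if $\underline f:=\liminf f(x^k)<\overline f:=\limsup f(x^k)$, then every value in $[\underline f,\overline f]$ is attained at a certified point.* Since the certified points form a compact set, it suffices to consider $\phi\in(\underline f,\overline f)$. Suppose that no certified point has the value $\phi$. Then there is $\delta>0$ such that $[\phi-\delta,\phi+\delta]\subset(\underline f,\overline f)$ and $\hat r_k\ge\delta$ for all large $k$ with $|f(x^k)-\phi|\le\delta$.

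Because $f(x^{k+1})-f(x^k)\to0$, there are arbitrarily large $k_0<k_1$ with

$$f(x^{k_0})\le\phi-\tfrac\delta2,\qquad f(x^{k_1})\ge\phi+\tfrac\delta2,\qquad|f(x^k)-\phi|\le\delta\quad(k_0\le k\le k_1).$$

This contradicts (3.10) for $\varepsilon=\delta/2$. Steps 1 and 2, together with Lemma 3.4, prove (i).

*Step 3: proof of (ii).* By Step 1 and Lemma 3.4, we only need convergence of $\{f(x^k)\}$. If the critical values contain no interval, this follows from Step 2.

Under the KL condition, applied with $D'=D$, the ordering (3.5) gives $S(k_0,k_1)\le\varphi(\sup_{k\ge k_0}\nu(x^k))$ for large $k_0$. Lemma 3.5 then yields

$$\sup_{k_1>k_0}f(x^{k_1})\le f(x^{k_0})+o(1)\qquad(k_0\to\infty).$$

Hence $\limsup f(x^k)\le\liminf f(x^k)$.

*Step 4: proof of (iii) and (iv).* Under the assumption of (iii), the KL condition holds by Lemma 3.8. So every accumulation point is certified, and Lemma 3.4 applies.

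If there are only countably many critical points, then the set of critical values has empty interior. By (ii), the set of accumulation points is countable. It is also connected, since $\{x^k\}$ is bounded and $d^k\to0$. Hence it is a single point. The last assertion follows from Proposition 2.2. ∎

The constraints of the location and signal recovery problems in [15] are polyhedral. Part (iii) therefore applies to every infinite bounded run on these problems, regardless of the rank of $A$.

## 4 A counterexample

This section shows that some hypothesis is needed in Theorem 3.9(ii), and that the exceptional set in (iv) can be nonempty. The construction combines two known phenomena: Whitney's arc of critical points along which a function is not constant [22], and the convex functions without the KL property from [6].

In the example, the growing penalty parameter makes the method notice smaller and smaller cuts of the unit ball, one after another. These cuts push the iterates back and forth along a fractal arc. An additional variable is thereby forced to switch infinitely often between $-1$ and $1$.

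**Theorem 4.1.** *Fix any admissible scalar parameters in (S.0). There are $n\in\mathbb N$, a feasible instance of (P) with $C=\mathbb R^n$, $m=1$ and no equality constraints, and a starting point with the following property. Algorithm 3.1, run with $Q_k$ the identity, $u^0=0$ and subgradients of least norm, generates a bounded sequence that has a noncritical accumulation point.*

*Proof.* Let $G$ be as in (2.1) and put $n:=n_0+3$. We write the variable as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. The angle between nonzero vectors is denoted by $\angle$, and the angle to a set is the smallest angle to its elements.

*Step 1: a chain of unit vectors.* For $t\ge0$ let

$$\Gamma(t):=\Big(G(2\sin t),\ \tfrac12e^{-t},\ \sqrt{1-\|G(2\sin t)\|^2-\tfrac14e^{-2t}}\Big).$$

This is a unit vector whose last entry is at least $1/\sqrt2$. Starting with $t_0:=0$, define

$$p^j:=\Gamma(t_j),\qquad w_j:=e^{-t_j}/200,\qquad t_{j+1}:=\max\{t\ge t_j\mid\angle(\Gamma(t),p^j)\le w_j\}.$$

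Each $t$ in the last set satisfies $e^{-t}\ge0.99e^{-t_j}$. So the maximum exists, and

$$0<t_{j+1}-t_j<0.02,\qquad 0.99w_j\le w_{j+1}<w_j,\qquad\angle(p^j,p^l)\ge w_j=\angle(p^j,p^{j+1})\quad(l>j).$$

We have $t_j\to\infty$. Otherwise $\{p^j\}$ would converge while $w_j$ stayed away from zero.

Let $\mathcal A_j$ be the shortest spherical arc from $p^j$ to $p^{j+1}$. Then

$$\angle(p^l,\mathcal A_j)\ge0.8\,w_{\min\{j,l\}}\qquad\forall l\notin\{j,j+1\}. \tag{4.1}$$

Indeed, let $w:=w_{\min\{j,l\}}$. Both endpoints of $\mathcal A_j$ make an angle of at least $0.99w$ with $p^l$. Each $z\in\mathcal A_j$ is a nonnegative combination of the endpoints with total weight at most $1/\cos(w/2)$. Hence $z^Tp^l\le\cos(0.99w)/\cos(w/2)\le\cos(0.8w)$, where we used $w\le1/200$ and $0.8^2+0.5^2=0.89<0.99^2$.

Let $\mathcal P$ be the closure of $\{p^j\mid j\ge0\}$. The first block of each $p\in\mathcal P$ equals $G(\omega(p))$ for a unique number $\omega(p)\in[-2,2]$. We have $\omega(p^j)=2\sin t_j$ and $|\omega(p)-\omega(p')|\le K_0\angle(p,p')^2$.

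*Step 2: the objective.* For a small $\kappa>0$, let

$$g(x,y):=\frac\kappa2y^2,\qquad h(x,y):=\max_{p\in\mathcal P}\big\{p^Tx+\kappa|y+\omega(p)|\big\}.$$

We choose $\kappa$ such that, for all $y$, all $p,p'\in\mathcal P$ and all $x$ with $\|x\|\ge\frac12$,

$$\angle(x,p')<\tfrac34\angle(x,p)\quad\Longrightarrow\quad p\text{ does not attain the maximum in }h(x,y). \tag{4.2}$$

To see that this is possible, let $\vartheta:=\angle(x,p)\in(0,\pi]$. Then $(p'-p)^Tx\ge\frac12(\cos\frac{3\vartheta}4-\cos\vartheta)$, which is at least a fixed positive multiple of $\vartheta^2$. On the other hand, $|\omega(p)-\omega(p')|\le4K_0\vartheta^2$.

Define

$$U_j:=\big\{x\ \big|\ \|x\|\ge\tfrac12,\ \angle(x,\mathcal A_j)\le0.01w_j\big\}.$$

For $x\in U_j$, one of $p^j,p^{j+1}$ is within the angle $0.51w_j$ of $x$. By (4.1), all other points of $\mathcal P$ make an angle of at least $0.79w_j$ with $x$. Thus (4.2) shows that the $x$-part of every subgradient of $h$ on $U_j\times\mathbb R$ lies in the segment $[p^j,p^{j+1}]$.

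No constraint will involve $y$. At $x=p\in\mathcal P$, only $p$ attains the maximum in $h$. So a critical point $(p,y)$ satisfies $y\in\partial|\cdot|(y+\omega(p))$, and therefore

$$|\omega(p)|>1\ \Rightarrow\ y=\operatorname{sign}\omega(p),\qquad\qquad |y|<1\ \Rightarrow\ \omega(p)=-y. \tag{4.3}$$

*Step 3: the constraint.* Parametrize the great circle through $p^j$ and $p^{j+1}$ by arc length as $z_j(\vartheta)$, with $z_j(0)=p^j$ and $z_j(w_j)=p^{j+1}$. Put

$$e^j:=z_j(-0.05w_j),\qquad \ell_j(x):=(e^j)^Tx-\cos(0.7w_j).$$

With weights $1\ge b_0\ge b_1\ge\dots>0$ to be chosen in Step 4, define

$$c^{(0)}(x):=\|x\|-1,\qquad c^{(j+1)}:=\max\{c^{(j)},b_j\ell_j\},\qquad c:=\sup_jc^{(j)} .$$

Let $\tilde c$ be any of these functions. It is convex and 1-Lipschitz, and $\tilde c(x)\le0$ for $\|x\|\le\frac34$. Consider the run for $\tilde c$ that starts at $(2p^0,0)$. We have $u^k\equiv0$. Writing $s^k$ for the $x$-part of the chosen subgradient, (3.2) gives

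$$\sigma_k(x^{k+1}-x^k)=s^k-\rho_k\max\{0,\tilde c(x^{k+1})\}\,\zeta^k,\qquad s^k\in\operatorname{conv}\mathcal P,\quad\zeta^k\in\partial\tilde c(x^{k+1}). \tag{4.4}$$

Moreover, $y^{k+1}$ is a convex combination of $y^k$ and a number in $[-1,1]$, so $|y^k|\le1$. Three facts hold for any choice of the weights.

(a) *If $\delta>0$, $\rho_k\delta^2\ge1+\delta$ and $\|x^k\|\le1+\delta$, then $\|x^{k+1}\|\le1+\delta$.* Suppose that $R:=\|x^{k+1}\|>1+\delta$. By convexity, $(\zeta^k)^Tx^{k+1}\ge\tilde c(x^{k+1})\ge R-1$. Multiplying (4.4) by $x^{k+1}$ gives $0<R-\rho_k(R-1)^2$, which contradicts $\rho_k\delta^2\ge1+\delta$. Taking $\delta$ large shows that every run is bounded.

(b) *In an infinite run, $\sigma_k\to\infty$.* Otherwise Lemma 3.3 and (4.4) give $s^k\to0$. But the last entry of $s^k$ is at least $1/\sqrt2$.

(c) *If $\|x^k\|,\|x^{k+1}\|\le2$, then $\|x^{k+1}-x^k\|^2\le K_1(1+\sigma_k^\gamma)/\sigma_k$, with $K_1$ independent of $\tilde c$.* This follows from (3.1), with the current iterate as comparison point.

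*Step 4: choice of the weights.* We arrange the following statement by induction.

$(\mathrm H_j)$ *All iterates of the run for $c^{(j)}$ satisfy $c^{(j)}(x^k)>0$, and the run has a critical accumulation point of the form $(p^j,\bar y_j)$.*

A run with infeasible iterates never stops, so Theorem 3.9(i) applies to it. For $j=0$, (4.2) and (4.4) show inductively that $x^k=R_kp^0$ with $R_k>1$. Theorem 3.9(i) then gives $(\mathrm H_0)$.

Assume $(\mathrm H_j)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{p^j,p^{j+1}\}$, and let

$$\Sigma:=\{Rz_j(\vartheta)\mid R\ge0,\ -0.005w_j\le\vartheta\le w_j\}.$$

Consider the conditions

$$c^{(j+1)}(x)>0,\qquad\|x\|\le1+\delta,\qquad\|x-\Pi x\|\le\delta,\qquad\Pi x\in\Sigma . \tag{4.5}$$

The first one does not depend on the value of $b_j>0$, and it implies $\|x\|>\frac34$. We can therefore choose $\delta\in(0,w_j)$ so small that

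- all points within distance $\delta$ of $p^j$ satisfy the last three conditions;
- all points within distance $\delta$ of a solution of (4.5) belong to $U_j$;
- $(1+\delta)\cos(0.74w_l)<\cos(0.7w_l)$ for all $l\le j$.

By (4.1), $\angle(x,e^l)\ge0.74w_l$ for $x\in U_j$ and $l<j$. Hence

$$\ell_l(x)<0\qquad\text{for }l<j,\ x\in U_j,\ \|x\|\le1+\delta . \tag{4.6}$$

Using $(\mathrm H_j)$ and (b), choose an index $T_j$, larger than all earlier ones, such that $(x^{T_j},y^{T_j})$ is within $\delta$ of $(p^j,\bar y_j)$ and

$$\sigma^\gamma\delta^2\ge1+\delta,\qquad K_1(1+\sigma^\gamma)/\sigma\le\delta^2\qquad\forall\sigma\ge\sigma_{T_j}.$$

Then choose $b_j$ so small that $b_j\|x^k\|\le c^{(j)}(x^k)$ for all $k\le T_j$. All functions $c^{(l)}$ with $l>j$, and also $c$, majorize $c^{(j)}$ and agree with it at $x^0,\dots,x^{T_j}$. The minimizers in (S.1) and all tests are thus unchanged up to this point. So all these runs coincide up to the index $T_j$, including their parameters and counters.

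We claim that the run for $c^{(j+1)}$ satisfies (4.5) for all $k\ge T_j$. This holds for $k=T_j$. If it holds for $k$, then (a) and (c) give $\|x^{k+1}\|\le1+\delta$ and $\|x^{k+1}-x^k\|\le\delta$. Hence $x^k,x^{k+1}\in U_j$. By (4.6), equation (4.4) takes the form

$$(\sigma_k+\lambda')x^{k+1}=\sigma_kx^k+s^k-\lambda''e^j,\qquad s^k\in[p^j,p^{j+1}],\quad\lambda',\lambda''\ge0 .$$

Here $\lambda'>0$ only if $\|x^{k+1}\|>1$, and $\lambda''>0$ only if $\ell_j(x^{k+1})>0$. We check the three remaining conditions of (4.5).

- If $\lambda'$ or $\lambda''$ is positive, then $x^{k+1}$ is infeasible. Otherwise $x^{k+1}=x^k+s^k/\sigma_k$. This step increases both $\|\cdot\|-1$ and $\ell_j$, and one of these is already positive at $x^k$. In both cases $c^{(j+1)}(x^{k+1})>0$.
- Since $s^k$ and $e^j$ lie in the range of $\Pi$, we have $\|x^{k+1}-\Pi x^{k+1}\|\le\|x^k-\Pi x^k\|$.
- The condition $\Pi x\in\Sigma$ means $x^Tz'\ge0$ and $x^Tz''\ge0$, where $z':=z_j(\frac\pi2-0.005w_j)$ and $z'':=z_j(w_j-\frac\pi2)$. The first inequality holds for $x^k$, $s^k$ and $-e^j$, and hence for $x^{k+1}$. The second holds for $x^k$ and $s^k$, and hence for $x^{k+1}$ if $\lambda''=0$. If $\lambda''>0$, it follows from $\angle(x^{k+1},e^j)<0.74w_j$ and $\angle(e^j,z'')=\frac\pi2-1.05w_j$.

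This proves the claim.

By Theorem 3.9(i), the run for $c^{(j+1)}$ has a critical accumulation point $(\bar x,\bar y)$, and $\bar x\in U_j$. The origin satisfies the finitely many underlying constraints strictly. So criticality and (4.6) give

$$s=\lambda'\bar x+\lambda''e^j,\qquad s\in[p^j,p^{j+1}],\qquad\lambda',\lambda''\ge0,\qquad\lambda'(\|\bar x\|-1)=\lambda''\ell_j(\bar x)=0 .$$

Since $s$ is not a multiple of $e^j$, we have $\lambda'>0$ and $\|\bar x\|=1$. Feasibility yields $\angle(\bar x,e^j)\ge0.7w_j$, and hence $\angle(\bar x,p^j)\ge0.65w_j$. As $\bar x\in U_j$, it follows that $\angle(\bar x,p^{j+1})\le0.37w_j$. Thus $s=p^{j+1}$ by (4.2).

If $\lambda''>0$, then $p^{j+1}$ lies on the arc from $e^j$ to $\bar x$, which has length $0.7w_j$. This contradicts $\angle(e^j,p^{j+1})=1.05w_j$. Therefore $\bar x=p^{j+1}$, and $(\mathrm H_{j+1})$ holds.

*Step 5: a noncritical accumulation point.* The run for $c$ is infinite and bounded, so its steps tend to zero by Lemma 3.3. For $T_j\le k\le T_{j+1}$ it agrees with the run for $c^{(j+1)}$. For these $k$, (4.5) and (4.6) give $x^k\in U_j$ and $\cos(0.7w_j)<\|x^k\|\le1+w_j$. Hence

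$$\max_{T_j\le k\le T_{j+1}}\|x^k-p^j\|\to0\qquad(j\to\infty). \tag{4.7}$$

For $i\in\mathbb N$, let $j'$ and $j''$ be the first and the last index with $t_j\in[2\pi i-\frac\pi2,2\pi i+\frac\pi2]$. Between these indices, $\omega(p^j)$ increases from a value below $-1$ to a value above $1$. By (4.3), $\bar y_{j'}=-1$ and $\bar y_{j''}=1$. So $y^{T_{j'}}<-\frac12$ and $y^{T_{j''}}>\frac12$.

Let $k_i^-$ and $k_i^+$ be the first indices after $T_{j'}$ with $y^k\ge-\frac12$ and $y^k\ge\frac12$, respectively. Then $k_i^-\le k_i^+\le T_{j''}$. Let $i\to\infty$ along a suitable subsequence. By (4.7), we obtain accumulation points $(p^-,-\frac12)$ and $(p^+,\frac12)$ with $p^\pm\in\mathcal P$ and $\omega(p^-)\le\omega(p^+)$.

If both were critical, (4.3) would give $\omega(p^-)=\frac12$ and $\omega(p^+)=-\frac12$. This is impossible, so at least one of them is not critical. ∎

## 5 Concluding remarks

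The case distinction in the convergence theorem of [15] is not needed. Under its hypotheses, and under a weaker error bound, every accumulation point of psALMDC is a generalized KKT point. Feasibility of all accumulation points requires no constraint qualification. Their criticality follows from a condition on the constraints or on the critical values, and Theorem 4.1 shows that these two cannot both be omitted. For almost every linear perturbation of the objective, bounded iterates converge without any structural assumption on the convex data.

Boundedness of the iterates remains an assumption, as in [15]. It holds, for example, if $C$ is compact. The results give no rate of convergence, and they concern criticality rather than d-stationarity. Methods for the latter notion have recently been developed in [16].

## Appendix A Proof of Lemmas 3.6 and 3.8

The first proof averages support functions over a set of directions. This idea comes from the mean width estimates for steepest descent curves and self-contracted curves in [18, 8]. An induction on the dimension is used for self-contracted curves in [20]. In Lemma 3.6, however, the path may move freely between the cuts.

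*Proof of Lemma 3.6.* For a set $B$ of consecutive indices, put

$$\Sigma(B):=\sum_{i\in B}\ell_i(z^i),\qquad\operatorname{len}(B):=\sum_{i,\,i+1\in B}\|z^{i+1}-z^i\|,\qquad e(B):=\max_{i,l\in B}\ell_i(z^l).$$

All three are zero if $B$ is empty. We call $B$ *$(j,\vartheta)$-flat* if all gradients $\nabla\ell_i$, $i\in B$, are within distance $\vartheta$ of a common subspace of dimension $j$. We prove the following statement for $j=0,\dots,n$.

> For every $\varepsilon\in(0,1)$ there are $\vartheta,\Gamma>0$, depending only on $\varepsilon$ and $j$, such that $\Sigma(B)\le\varepsilon\operatorname{len}(B)+\Gamma e(B)$ for every $(j,\vartheta)$-flat set $B$.

For $j=n$ this is the lemma. For $j=0$ take $\vartheta=\frac12$, so that only the empty set is flat.

Let $j\ge1$, and let $\vartheta',\Gamma'$ be the constants for $j-1$ and $\varepsilon/4$. The number $\vartheta\le\vartheta'/2$ will be fixed at the end. After renumbering, suppose that $\mathcal I=\{1,\dots,J\}$ is $(j,\vartheta)$-flat with subspace $\mathcal V$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

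*Step 1: blocks.* Scan $\mathcal I$ from the left, and close a block as soon as it is no longer $(j-1,\vartheta')$-flat. This produces consecutive blocks and a possibly empty $(j-1,\vartheta')$-flat remainder. A block $B$ becomes flat when its last index is removed, so

$$\Sigma(B)\le\tfrac\varepsilon4\operatorname{len}(B)+(\Gamma'+1)e(B).$$

Call $B$ *short* if $\frac\varepsilon4\operatorname{len}(B)<(\Gamma'+1)e(B)$. Summing over all blocks and the remainder gives

$$\Sigma(\mathcal I)\le\tfrac\varepsilon2\operatorname{len}(\mathcal I)+\Gamma'e(\mathcal I)+2(\Gamma'+1)\sum_{B\text{ short}}e(B). \tag{A.1}$$

*Step 2: a monotone quantity.* Let $\tau_i:=\operatorname{len}(\{1,\dots,i\})$ and $\tau_{J+1}:=\tau_J$. For $1\le i\le J+1$ and $w\in\mathcal V$, put $\phi_i:=\max\{0,\ell_1,\dots,\ell_{i-1}\}$ and

$$H_i(w):=\max_{l\in\mathcal I}\big\{w^Tz^l-2\phi_i(z^l)-2\vartheta|\tau_l-\tau_i|\big\}-2\vartheta\tau_i .$$

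Both $\phi_i$ and $|\tau_l-\tau_i|+\tau_i$ are nondecreasing in $i$. Hence $H_i(w)$ is nonincreasing in $i$, and

$$H_1(w)-H_{J+1}(w)\le2e(\mathcal I)+4\vartheta\operatorname{len}(\mathcal I). \tag{A.2}$$

*Step 3: the decrease over a short block.* Let $B=\{i',\dots,i''\}$ be short. It is not $(j-1,\vartheta')$-flat. So we can successively choose $i_1,\dots,i_j\in B$ such that each $\Pi\nabla\ell_{i_a}$ has distance at least $\vartheta'-\vartheta\ge\vartheta'/2$ from the span of its predecessors. Choose also $i_0,l_0\in B$ with $\ell_{i_0}(z^{l_0})=e(B)$.

Put $\bar t:=\varepsilon/(8j(\Gamma'+1))$. For $t\in[0,\bar t]^j$ let

$$\ell:=\ell_{i_0}+\sum_{a=1}^jt_a\ell_{i_a},\qquad w:=\Pi\nabla\ell .$$

These vectors $w$ fill a set of $j$-dimensional volume at least $(\bar t\vartheta'/2)^j$. Since $j\bar t\le1$, we have $\|w\|\le2$, $\|w-\nabla\ell\|\le2\vartheta$ and $\ell\le2\phi_{i''+1}$. Since $\ell_{i_a}(z^{l_0})\ge-\operatorname{len}(B)$ and $B$ is short, we also have $\ell(z^{l_0})\ge e(B)/2$.

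For every $l\in\mathcal I$, it follows that

$$w^Tz^l-2\phi_{i''+1}(z^l)\le w^Tz^l-\ell(z^l)\le w^Tz^{l_0}-\tfrac12e(B)+2\vartheta|\tau_l-\tau_{l_0}| .$$

Using $|\tau_l-\tau_{l_0}|\le|\tau_l-\tau_{i''+1}|+\tau_{i''+1}-\tau_{l_0}$, we obtain

$$H_{i''+1}(w)\le w^Tz^{l_0}-2\vartheta\tau_{l_0}-\tfrac12e(B).$$

On the other hand, $\phi_{i'}(z^{l_0})=0$ gives $H_{i'}(w)\ge w^Tz^{l_0}-2\vartheta\tau_{l_0}$. Thus $H_{i'}(w)-H_{i''+1}(w)\ge e(B)/2$ for all these $w$.

*Step 4: integration.* The ball of radius 2 in $\mathcal V$ has volume at most $4^j$. Integrating (A.2) over this ball and using monotonicity and Step 3, we get

$$\frac12\Big(\frac{\bar t\vartheta'}2\Big)^j\sum_{B\text{ short}}e(B)\le4^j\big(2e(\mathcal I)+4\vartheta\operatorname{len}(\mathcal I)\big).$$

The numbers $\bar t$, $\vartheta'$ and $\Gamma'$ do not depend on $\vartheta$. For sufficiently small $\vartheta$, inserting this bound into (A.1) gives $\Sigma(\mathcal I)\le\varepsilon\operatorname{len}(\mathcal I)+\Gamma e(\mathcal I)$ with a suitable $\Gamma$. ∎

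*Proof of Lemma 3.8.* (i) The polyhedral case is Hoffman's error bound [13]. For the other cases we follow Robinson [19]. Both mSCQ and StCQ imply $0\in\operatorname{ri}(AC-b)$. Hence some polytope in $C$ is mapped by $x\mapsto Ax-b$ onto a neighborhood of $0$ in $\mathcal V:=\operatorname{span}(AC-b)$.

Shrinking this polytope towards the Slater point, we obtain a compact set $Z\subseteq C$ and $\delta>0$ such that all $c_i\le-\delta$ on $Z$ and $AZ-b$ contains the ball of radius $\delta$ in $\mathcal V$. Given $x\in C$ with $\nu(x)>0$, choose $z\in Z$ with $Az-b=-\delta(Ax-b)/\nu(x)$. By convexity, the point $(\delta x+\nu(x)z)/(\delta+\nu(x))$ is feasible. Thus $\operatorname{dist}(x,X)\le\nu(x)\|x-z\|/\delta$, which gives (EB).

(ii) By compactness, there are $\kappa>0$, $q\in(0,1]$ and $t_0\in(0,1]$ such that the assumed bound holds for all $x\in C\cap D'$ with $\nu(x)\le t_0$. For $0\le t<\nu(x)\le t_0$, convexity of $\nu$ gives

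$$\operatorname{dist}(x,X_t)\le\Big(1-\frac t{\nu(x)}\Big)\kappa\,\nu(x)^q\le\frac\kappa q\big(\nu(x)^q-t^q\big).$$

(iii) We may assume that $D'$ is a closed ball meeting $X$. The function $F:=\nu+\delta_{C\cap D'}$ is proper, lower semicontinuous, convex and definable, and its domain is compact. We use the KL inequality for definable functions [5], [2, Theorem 4.1], in the form that is uniform on the compact set $\{F=0\}$ [7, Lemma 6]. After scaling, it provides $t_0>0$ and $\varphi\in C[0,t_0]\cap C^1(0,t_0]$ with $\varphi(0)=0$, $\varphi'>0$ and

$$\varphi'(F(z))\operatorname{dist}(0,\partial F(z))\ge2\qquad\text{whenever }0<F(z)\le t_0 .$$

Let $0\le t\le F(x)\le t_0$, and let $z$ minimize $\varphi(\max\{F,t\})+\|\cdot-x\|$ over the compact set $\{F\le F(x)\}$.

Suppose that $F(z)>t$. By the last display, $z$ does not minimize the convex function $\varphi'(F(z))F+\frac32\|\cdot-z\|$. A small step from $z$ towards a point with a lower value of this function then contradicts the choice of $z$.

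Hence $z\in X_t$. Comparing $z$ with $x$ gives $\|z-x\|\le\varphi(\nu(x))-\varphi(t)$. ∎
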